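# On the Persistence of the Random Seed in Black-Box Verification of Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies whether the owner of a neural network can recognize a modified copy from queries alone, using only the random seed of the initialization. Experiments indicate that the seed leaves a lasting fingerprint, but to our knowledge no test for it has a proven detection guarantee. We consider a ReLU network of width $m$ on the sphere $\mathbb S^d$, $d\ge3$. The attacker knows the seed, moves the weights by a distance $R$, and then changes the output function by $\varepsilon$ in $L^2$. We first show that, at every depth and for $m\ge\mathrm{poly}(1/\varepsilon)$, the largest $R$ that a verifier can withstand is of exact order $\varepsilon^{-(d-2)/3}$. It is attained with $O(d\log(1/\delta))$ queries at error probability $\delta$. For one hidden layer we then remove the condition on the width, and show that this radius is
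$$\min\{\varepsilon^{-(d-2)/3},\ m^{1/2-1/d}\}$$
up to powers of $\log m$. Thus the fingerprint survives changes far outside the kernel regime. Past this radius, the attacker can pass to a prescribed function that is independent of the seed, and no number of queries helps.

## 1 Introduction

Trained neural networks are expensive to produce and easy to copy. A copy can be fine-tuned, compressed or distilled, and then served through an interface that hides its weights. Deciding whether such a service descends from a given model has therefore become a basic problem of model ownership. Many procedures have been proposed, but little is known about what they can guarantee.

Early work planted a watermark during training, for instance by prescribing the outputs on a secret set of inputs [1]. Adaptive attacks remove many such watermarks [20]. Bansal et al. [6] responded with a certificate, which guarantees that a watermark survives every change of the weights within a given Euclidean radius.

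A more recent approach uses the randomness that training already contains. Zhu et al. [24] and Kuditipudi et al. [17] test the independence of two models with exact control of false positives, using the weights and the order of the data respectively. Tong et al. [22] and Li et al. [18] found that a trained language model can be traced to the seed of its initialization. These methods leave training unchanged and cost no accuracy.

However, their ability to detect a true descendant is supported by experiments. It has not been proved that a seed remains visible after training, or that it resists an attacker who tries to remove it. This leads to the question of this paper:

<p align="center"><i>How far must a network be changed before no black-box test can recognize its seed?</i></p>

### 1.1 Our contribution

• *A certified test at every depth.* We give a verifier that makes $O(d\log(1/\delta))$ queries and falsely accepts an independent model with probability at most $\delta$. For polynomially wide networks it withstands every weight change of size $c\varepsilon^{-(d-2)/3}$, followed by every output change of size $\varepsilon$. We prove that no verifier improves this radius by more than a constant factor.

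• *The radius at all widths for one hidden layer.* We determine the radius up to logarithms for all large widths and all small tolerances, including $\varepsilon=0$, where it is $m^{1/2-1/d}$. For $d>4$ this exceeds $m^{1/4}$, the distance at which a single neuron can already invalidate the linearization of the network. The matching attack leaves no trace of the seed, even for a verifier with infinite precision.

### 1.2 Related works

The certificate of [6] is obtained by randomized smoothing. It concerns accuracy under Gaussian weight noise, and its radius is the noise level times a Gaussian quantile. Our radius grows polynomially with the width for weights of unit variance, needs no planted signal, and has a matching impossibility result. Christ et al. [13] and Block et al. [9] watermark language models by adding a secret Gaussian vector to the parameters. Our verifiers use the normalized Gaussian correlation statistic of [9]. Parameter extraction [11] also examines finite differences of ReLU networks, but relies on high precision and on weights in general position, neither of which an attacker has to provide.

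Zhang et al. [23] observed that the initial function leaves a residue after training in the kernel regime. Chen, Li and Lin [12] measured the smoothness of this function in the interpolation scale of the neural tangent kernel (NTK), found the index $3/(d+1)$, and deduced generalization bounds. Theorems 4.2 and 4.4 use their technique of comparing the spectrum of the initial covariance with that of the NTK. The spectra themselves are due to [5, 7, 8].

Our attacks adapt three classical tools. These are the construction of spherical designs in [10], the dyadic transport of [2], and random subset sums [19], which were applied to networks in [21].

## 2 Preliminaries

### 2.1 Model and notations

Let $\mu$ be the uniform probability measure on $\mathbb S^d\subset\mathbb R^{d+1}$, with $d\ge3$. Let $f_\theta:\mathbb S^d\to\mathbb R$ be a network with random initial weights $\theta_0$, which we call the seed. Write $f_0=f_{\theta_0}$. Fix an error probability $\delta\in(0,1/4)$.

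**Definition 2.1 (Attack).** A function $F$ is *$(R,\varepsilon)$-reachable* if $\|F-f_\theta\|_{L^2(\mu)}\le\varepsilon$ for some $\theta$ with $|\theta-\theta_0|\le R$. An *$(R,\varepsilon)$-attack* is a jointly measurable choice of such an $F$ for each $\theta_0$.

The radius $R$ covers both the owner's training and later changes of the weights. The tolerance $\varepsilon$ covers rounding, post-processing, and distillation into any architecture. The attacker has unlimited data and computation. Randomized attacks are covered by conditioning on their randomness.

**Definition 2.2 (Erasure radius).** A *verifier* receives $\theta_0$, queries a function $F$ using private randomness, and accepts or rejects.

- It is *sound* if it accepts each fixed $F$ with probability at most $\delta$.
- It is *$(R,\varepsilon)$-complete* if it accepts the output of each $(R,\varepsilon)$-attack with probability at least $1-\delta$.

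Both probabilities include the draw of $\theta_0$. The *erasure radius* $R^*(m,\varepsilon)$ is the supremum of those $R$ for which a sound and $(R,\varepsilon)$-complete verifier exists, with $\sup\emptyset=0$.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p(\mu)$ norm, and $\|\cdot\|=\|\cdot\|_2$. The geodesic ball is $B(x,r)$. Positive constants $c,C$ depend only on $d$ and the depth, unless stated otherwise. Thresholds implicit in "small" and "large" may also depend on $\delta$. We identify a kernel with its integral operator on $L^2(\mu)$.

### 2.2 Spherical harmonics

The spherical harmonics of degree $l$ form a space of dimension $N_l\asymp(1+l)^{d-1}$, with Laplace eigenvalue $\lambda_l=l(l+d-1)$. An orthonormal basis of this space satisfies $\sum_iY_i^2=N_l$ and $\sum_i|\nabla Y_i|^2=\lambda_lN_l$ at every point.

Let $\sigma(z)=\sqrt2\max(z,0)$. For a harmonic $Y$ of degree $l$,
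$$\int\sigma(\langle u,x\rangle)Y(x)\,d\mu(x)=\beta_lY(u),\qquad u\in\mathbb S^d. \tag{1}$$
Here $\beta_l=0$ for odd $l\ge3$, and $|\beta_l|\asymp(1+l)^{-(d+3)/2}$ otherwise [5, Appendix D].

## 3 Network and Its Kernels

### 3.1 Network settings

The network has $L$ hidden layers of width $m$:
$$z^1=W^1x,\qquad y^i=\sigma(z^i),\qquad z^{i+1}=\frac{W^{i+1}y^i}{\sqrt m},\qquad f_\theta(x)=\frac{\langle a,y^L(x)\rangle}{\sqrt m}.$$
All entries of $\theta_0=(W^1,\dots,W^L,a)$ are independent $N(0,1)$ variables. Unprimed symbols refer to the initialization. For $L=1$ we denote the rows of $W^1$ by $w_j$, and put $u_j=w_j/|w_j|$.

### 3.2 Network at initialization

For $t\in[0,\pi]$ let
$$\kappa_0(\cos t)=1-\frac t\pi,\qquad \kappa_1(\cos t)=\cos t+\frac{\sin t-t\cos t}{\pi}.$$
As functions of $\langle x,x'\rangle$, the limiting covariance and the NTK [16] are
$$\Sigma=\kappa_1^{(L)},\qquad \Theta=\sum_{i=0}^L\kappa_1^{(i)}\prod_{j=i}^{L-1}\kappa_0\circ\kappa_1^{(j)},$$
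where $\kappa_1^{(i)}$ is the $i$-fold composition. Let $\mathcal H$ be the reproducing kernel Hilbert space of $\Theta$.

**Lemma 3.1 ([5, 7, 8]).** The eigenvalues $s_l$ of $\Sigma$ and $\tau_l$ of $\Theta$ on harmonics of degree $l$ satisfy $s_l\asymp l^{-d-3}$ and $\tau_l\asymp l^{-d-1}$ for large $l$. The one exception is that both vanish for odd $l\ge3$ when $L=1$.

Since also $\Sigma\preceq\Theta$, we have for all $l$
$$\tau_l\le C(1+l)^{-d-1},\qquad s_l\le C(1+l)^{-2}\tau_l. \tag{2}$$

### 3.3 The kernel regime

Let $Jv=\langle\nabla_\theta f_{\theta_0}(\cdot),v\rangle$, with the convention $\sigma'(0)=0$. Put $\Theta_m=JJ^*$ and $\Sigma_m(x,x')=\langle y^L(x),y^L(x')\rangle/m$. We need the following form of standard estimates, derived in Appendix A.

**Proposition 3.2.** For $m\ge2$, all $x,x'\in\mathbb S^d$ and $1\le R\le\sqrt m$,
$$\mathbf E|(\Sigma_m-\Sigma)(x,x')|^2\le \frac{C\log m}m,\qquad \mathbf E|(\Theta_m-\Theta)(x,x')|^2\le C\sqrt{\frac{\log m}m},$$
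$$\mathbf E\sup_{|v|\le R}\|f_{\theta_0+v}-f_0-Jv\|^2\le CR^{8/3}m^{-1/3}\log m.$$

## 4 Persistence of the Seed

### 4.1 Soundness and erasure

Both of our verifiers compute a vector $V\in\mathbb R^m$ from the hidden weights of the seed and the answers of $F$, without looking at $a$. They accept if and only if
$$\langle a,V\rangle>\sqrt{2\log(1/\delta)}\;|V|. \tag{3}$$

**Proposition 4.1.**

(i) Every verifier of this form is sound.

(ii) If some fixed function $g$ is $(R,\varepsilon)$-reachable with probability at least $3/4$, then $R^*(m,\varepsilon)\le R$.

*Proof.* For fixed $F$, the vector $V$ is independent of $a$. Given $V$, the left side of (3) is $N(0,|V|^2)$, which proves (i). For (ii), let the attacker output $g$ when it is reachable and $f_0$ otherwise. A sound verifier then accepts with probability at most $\delta+1/4<1-\delta$. ∎

### 4.2 Lower bound

A *probe* is a uniformly random orthonormal pair $\omega=(x,e)$ in $\mathbb R^{d+1}$. For a step $h>0$, define the finite difference
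$$DF(\omega)=\sum_{i=0}^d(-1)^i\binom di F\big(\cos(ih)\,x+\sin(ih)\,e\big).$$

**Theorem 4.2 (Verification at any depth).** There is an absolute constant $C_0$ such that the following holds for small $h$ and all $m\ge h^{-4d-5}$. Draw $N=\lceil C_0\log(1/\delta)\rceil$ independent probes and put
$$V=\sum_{i=1}^N\operatorname{sign}\big(DF(\omega_i)\big)\,Dy^L(\omega_i).$$
Then the verifier (3) is $(R,\varepsilon)$-complete for $R=ch^{-(d-2)/2}$ and $\varepsilon=ch^{3/2}$.

The proof is in Appendix B. The initial function contributes about $h^{3/2}$ to a probe. A weight change of size $R$ contributes only $Rh^{(d+1)/2}$ in root mean square, because its effect is smoother.

Our second verifier does not depend on linearization.

**Theorem 4.3 (Verification beyond the kernel regime).** Let $L=1$, and let $k$ be a large integer with $k^d\le m/\log^4m$. Let $P$ be the projection onto harmonics of degrees $k,\dots,2k$. Draw $N=k^{2d+2}\le m^3$ independent points $X_i\sim\mu$ and put
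$$V_j=\frac1N\sum_{i=1}^NF(X_i)\,\big[P\sigma(\langle w_j,\cdot\rangle)\big](X_i).$$
Then the verifier (3) is $(R,\varepsilon)$-complete for $R=ck^{(d-2)/2}/\sqrt{\log k}$ and $\varepsilon=ck^{-3/2}$.

The proof is in Appendix C.

Both theorems apply to training on arbitrary data. With high probability all initial weight matrices have operator norm at most $3\sqrt m$, so $|\nabla_\theta f_\theta(x)|\le C$ for all $x$ whenever $|\theta-\theta_0|\le\sqrt m$. Stochastic gradient descent with a 1-Lipschitz loss therefore stays within radius $R$ as long as its step sizes sum to at most $R/C$.

### 4.3 Upper bound

By Proposition 4.1 it would be enough to reach $g=0$. An attacker wants to keep a useful predictor, so we allow a general target $g$ chosen independently of the seed.

**Theorem 4.4 (Erasure at any depth).** Let $h$ be small, $m\ge h^{-4d-5}$, and $\|g\|_{\mathcal H}\le h^{-(d-2)/2}$. With probability at least $3/4$, the function $g$ is $(Ch^{-(d-2)/2},Ch^{3/2})$-reachable.

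**Theorem 4.5 (Erasure beyond the kernel regime).** Let $L=1$ and $g=\int\sigma(\langle u,\cdot\rangle)\rho(u)\,d\mu(u)$ for a bounded function $\rho$. Constants may depend on $\|\rho\|_\infty$. As $m\to\infty$:

(i) If $k\ge1$ is an integer with $k^d\le m/\log^4m$, then with probability $1-o(1)$, uniformly in $k$, the function $g$ is $\big(Ck^{(d-2)/2}\sqrt{\log m},\ Ck^{-3/2}\sqrt{\log m}\big)$-reachable.

(ii) There are deterministic functions $g_m$ with $\|g_m-g\|_\infty\le C(\log^5m/m)^{1/d}$ such that, with probability $1-o(1)$, the function $g_m$ is $(m^{1/2-1/d}\log^2m,\ 0)$-reachable.

The proofs are in Appendices D and E. Together the four theorems give the main result.

**Theorem 4.6 (Erasure radius).**

(i) For every depth, every small $\varepsilon>0$ and all $m\ge C\varepsilon^{-(8d+10)/3}$,
$$R^*(m,\varepsilon)\asymp\varepsilon^{-(d-2)/3}.$$

(ii) For $L=1$, every small $\varepsilon\ge0$ and all large $m$,
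$$(\log m)^{-C}\le\frac{R^*(m,\varepsilon)}{\min\{\varepsilon^{-(d-2)/3},\,m^{1/2-1/d}\}}\le(\log m)^C.$$

*Proof.* For (i), apply Proposition 4.1 with Theorems 4.2 and 4.4, each with a suitable $h\asymp\varepsilon^{2/3}$.

For the lower bound in (ii), apply Theorem 4.3 with $k=\lfloor\min\{(c/\varepsilon)^{2/3},(m/\log^4m)^{1/d}\}\rfloor$.

For the upper bound, Theorem 4.5(ii) gives $R^*\le m^{1/2-1/d}\log^2m$ for every $\varepsilon\ge0$. For $\varepsilon>0$ put $k=\lceil(C\sqrt{\log m}/\varepsilon)^{2/3}\rceil$. If $k^d\le m/\log^4m$, Theorem 4.5(i) gives $R^*\le\varepsilon^{-(d-2)/3}(\log m)^C$. Otherwise $m^{1/2-1/d}\le\varepsilon^{-(d-2)/3}(\log m)^C$, and the first bound suffices. ∎

## 5 Discussion

A standard initialization gives a ReLU network a fingerprint that can be verified from queries and certified against all attacks of a given size. Theorem 4.6 determines that size. For one hidden layer $|\theta_0|\asymp\sqrt m$, so a verifier with enough precision tolerates a relative weight change of about $m^{-1/d}$.

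Our constants depend on $d$. However, if the output change is bounded uniformly, the verifier may work on a great subsphere of any dimension $d_0\ge3$. The restricted network is a standard network on $\mathbb S^{d_0}$. Hence Theorems 4.2 and 4.3 hold with $d_0$ in place of $d$, however large the input dimension is.

The results concern fully connected ReLU networks with real-valued outputs, and do not cover the transformers of [18, 22]. Soundness presumes that the owner commits to the seed before seeing the suspect model. For $L\ge2$, tolerances below the range of Theorem 4.6(i) remain open. At $\varepsilon=0$ we have only
$$cm^{(d-2)/(8d+10)}\le R^*\le2\sqrt m,$$
from Theorem 4.2 and from setting the output layer to zero.

## A Proof of Proposition 3.2

Fix $x,x'$ and a small $\eta>0$. By [15, Theorem 3], $|(\Sigma_m-\Sigma)(x,x')|\le\eta$ with probability at least $1-p$ if $m\ge C\eta^{-2}\log(2/p)$. By [4, Theorem 3.1], the same holds for $\Theta_m-\Theta$ if $m\ge C\eta^{-4}\log(2/p)$.

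Let $\varrho$ be the largest operator norm among $W^1,\dots,W^L,a$, divided by $\sqrt m$. Its moments are bounded uniformly in $m$, and both empirical kernels are bounded by $C(1+\varrho)^{2L}$. Taking $p=m^{-2}$ and applying Cauchy–Schwarz on the exceptional event proves the first two claims.

For the last claim we count sign changes, as in [3]. Fix $x$, and put $s=(R^2/m)^{1/3}$ and $b^i=\partial f_0/\partial y^i$. With probability at least $1-Cm^{-2}$, for all $i$,
$$\varrho\le C,\qquad \max_j|b^i_j|\le C\sqrt{\log m/m},\qquad \#\{j:|z^i_j|\le s\}\le Cms. \tag{4}$$
The second bound holds because $b^i=M^\top a/\sqrt m$, where $M$ is independent of $a$ and has bounded operator norm outside an event of probability $Ce^{-cm}$. For the third, condition on the earlier layers. The $z^i_j$ are then independent Gaussians, with variance at least $c$ outside an event of probability $Ce^{-cm}$. Since $ms\ge m^{2/3}$, the Chernoff bound applies.

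Let $\Delta$ denote the change caused by $v$, where $|v|\le R$. On (4), induction over the layers gives $|\Delta z^i|+|\Delta y^i|\le CR$. Write $\Delta y^i=\sigma'(z^i)\odot\Delta z^i+e^i$. Then
$$|e^i_j|\le\sqrt2\,|\Delta z^i_j|\,\mathbf 1\{|z_j^i|\le|\Delta z^i_j|\}.$$
Separating the indices with $|z^i_j|\le s$ from the others gives
$$\sum_j|e^i_j|\le C\big(\sqrt{ms}\,R+R^2/s\big)\le CR^{4/3}m^{1/3}.$$
With $W^{L+1}=a^\top$ and $z^{L+1}=f_0$, unrolling the layers yields
$$\Delta f-Jv=\sum_{i=1}^L\Big(\langle b^i,e^i\rangle+\frac1{\sqrt m}\Big\langle\frac{\partial f_0}{\partial z^{i+1}},\,\Delta W^{i+1}\Delta y^i\Big\rangle\Big).$$
Its absolute value is at most $CR^{4/3}m^{-1/6}\sqrt{\log m}+CR^2/\sqrt m$, and the first term dominates since $R\le\sqrt m$. Outside (4) it is at most $CR(1+\varrho)^L$, which adds at most $CR^2/m$ to the second moment. Integrating over $x$ finishes the proof. ∎

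We record the consequence used below. Suppose $h\to0$, $m\ge h^{-4d-5}$ and $R=O(h^{-(d-2)/2})$. The operator norm is at most the Hilbert–Schmidt norm, so
$$\|\Theta_m-\Theta\|_{\rm op}=o_{\mathbf P}(h^{d+1}),\qquad \sup_{|v|\le R}\|f_{\theta_0+v}-f_0-Jv\|=o_{\mathbf P}(h^{3/2}). \tag{5}$$
Indeed, up to logarithms of $h$, the two bounds are $h^{d+5/4}$ and $h^{13/6}$.

## B Proof of Theorem 4.2

### B.1 The effect of an attack

Regard $D$ as an operator from $L^2(\mu)$ to square-integrable functions of the probe. By the Funk–Hecke formula, it maps harmonics of different degrees to orthogonal functions. A harmonic $Y$ of degree $l$ restricts to a trigonometric polynomial of degree at most $l$ on each great circle. On frequency $j$, the difference has a multiplier of modulus $|1-e^{\mathrm ijh}|^d$. The law of the probe is invariant under shifts along its circle, so
$$\|DY\|\le\min(2,lh)^d\,\|Y\|. \tag{6}$$

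Thus $\|D\|_{\rm op}\le2^d$, and (2) gives $\|D\Theta D^*\|_{\rm op}\le Ch^{d+1}$. By (5), $\|DJ\|_{\rm op}^2=\|D\Theta_mD^*\|_{\rm op}\le Ch^{d+1}$ with probability $1-o(1)$. Hence, with probability $1-o(1)$, every reachable $F$ satisfies
$$\|D(F-f_0)\|\le CRh^{(d+1)/2}+2^d\varepsilon+o(h^{3/2}). \tag{7}$$

### B.2 The signal of the seed

We have $\kappa_1(\cos t)=\cos t+|t|^3/(3\pi)+O(t^4)$. In particular, one layer changes a small angle $t$ by $O(t^2)$. Iterating gives
$$\Sigma(\cos t)=\cos t+\frac L{3\pi}|t|^3+O(t^4).$$
With $c_i=(-1)^i\binom di$, it follows that
$$\sum_{i,j}c_ic_j\,\Sigma\big(\cos((i-j)h)\big)=\gamma h^3+O(h^4),\qquad \gamma=\frac L{3\pi}\sum_{i,j}c_ic_j|i-j|^3. \tag{8}$$
The function $G(t)=\sum_ic_i(i-t)_+$ has compact support and $G''=\sum_ic_i\delta_i$. Integration by parts gives $\sum c_ic_j|i-j|^3=12\int G^2$. Therefore $\gamma>0$.

Put $\xi_i=Df_0(\omega_i)/\sqrt{\gamma h^3}$. Given the probes and the hidden weights, $\xi$ is a centered Gaussian vector with covariance
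$$\Gamma_{ij}=\frac{\langle Dy^L(\omega_i),Dy^L(\omega_j)\rangle}{m\gamma h^3}.$$
By Proposition 3.2, replacing $\Sigma_m$ with $\Sigma$ changes each entry by $o_{\mathbf P}(1)$. After this replacement, the diagonal entries tend to $1$ by (8). By (2) and (6), an off-diagonal entry has second moment
$$\frac{\|D\Sigma D^*\|_{\rm HS}^2}{\gamma^2h^6}\le\frac C{h^6}\sum_{l\ge1}l^{d-1}\,l^{-2d-6}\min(2,lh)^{4d}\le Ch^d.$$
So for fixed $N$, the matrix $\Gamma$ tends to $I_N$ in probability, and $\xi$ converges in law to $N(0,I_N)$.

### B.3 Completeness

Let $e_i=D(F-f_0)(\omega_i)/\sqrt{\gamma h^3}$. Given $\theta_0$, these variables are independent. If the constant $c$ in the theorem is small enough, then (7) and Markov's inequality give $\mathbf P(|e_i|>0.1\mid\theta_0)\le1/400$.

Note that $\mathbf E|N(0,1)|>0.7$. By Chernoff bounds, with probability at least $1-3e^{-c'N}-o(1)$, where $c'$ is absolute,
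$$\sum_i|\xi_i|\ge0.7N,\qquad\sum_i\xi_i^2\le2N,\qquad\#\{i:|e_i|>0.1\}\le\frac N{200},\qquad\|\Gamma\|_{\rm op}\le2.$$
The signs $\zeta_i=\operatorname{sign}(\xi_i+e_i)$ satisfy
$$\zeta_i\xi_i\ge|\xi_i|-0.2-2|\xi_i|\,\mathbf 1\{|e_i|>0.1\}.$$
Cauchy–Schwarz now gives $\sum_i\zeta_i\xi_i\ge0.3N$. Consequently
$$\frac{\langle a,V\rangle}{|V|}=\frac{\sum_i\zeta_i\xi_i}{\sqrt{\zeta^\top\Gamma\zeta}}\ge0.2\sqrt N.$$
Choose $C_0>50$ so that $3e^{-c'N}\le\delta/2$, and then take $h$ small. The $o(1)$ terms do not depend on the attack, so the theorem follows. ∎

## C Proof of Theorem 4.3

All events below have probability $1-o(1)$ as $k\to\infty$, uniformly in $m$ and in the attack.

**The signal.** Put $\varphi_w=P\sigma(\langle w,\cdot\rangle)$. By (1),
$$\|\varphi_w\|^2=|w|^2\sum_{l=k}^{2k}\beta_l^2N_l\asymp|w|^2k^{-3}.$$
For $w\ne0$, the derivative of $w\mapsto\varphi_w$ has squared Hilbert–Schmidt norm $\sum_{l=k}^{2k}\beta_l^2N_l(1+\lambda_l)\le C/k$. So this map is $Ck^{-1/2}$-Lipschitz.

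Given $W^1$, the function $\psi=Pf_0$ is Gaussian with covariance $S=m^{-1}\sum_j\varphi_{w_j}\otimes\varphi_{w_j}$, and $\operatorname{tr}S\asymp k^{-3}$. If $\|\chi\|=1$, then $Q(u)=\langle\varphi_u,\chi\rangle$ is a polynomial on $\mathbb S^d$ of degree at most $2k$, with $\|Q\|^2\le Ck^{-d-3}$. Moreover $\langle\chi,S\chi\rangle=m^{-1}\sum_j|w_j|^2Q(u_j)^2$. Lemmas F.1(ii) and F.2(i) therefore give
$$\|S\|_{\rm op}\le Ck^{-d-3}. \tag{9}$$
The conditional variance of $\|\psi\|^2$ is $2\operatorname{tr}S^2\le Ck^{-d-6}$. By Chebyshev's inequality, $\|\psi\|^2\asymp k^{-3}$.

Let $\Psi(w)=\langle\varphi_w,\psi\rangle$, which is positively homogeneous of degree one. On the sphere, its Euclidean gradient is a Gaussian polynomial of degree at most $2k+1$. By (9), the pointwise second moment of this gradient is at most $Ck^{-d-4}$. Lemma F.1(iii) shows that $\Psi$ is $Ck^{-(d+4)/2}\sqrt{\log k}$-Lipschitz on all of $\mathbb R^{d+1}$.

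**The attack.** Let $\theta=(a',w')$ satisfy $|\theta-\theta_0|\le R$, and let $\|F-f_\theta\|\le\varepsilon$. We have $R\le\sqrt m$ and $|\theta_0|\le C\sqrt m$. So every $\Lambda$-Lipschitz map $\Phi$ into a normed space, with $\Phi(0)=0$, satisfies
$$\Big\|\frac1{\sqrt m}\sum_j\big(a_j'\Phi(w_j')-a_j\Phi(w_j)\big)\Big\|\le\frac\Lambda{\sqrt m}\sum_j\big(|a_j'-a_j||w_j'|+|a_j||w_j'-w_j|\big)\le C\Lambda R.$$
Applying this to $\sigma(\langle w,\cdot\rangle)$, to $\varphi_w$ and to $\Psi(w)$ gives
$$\|f_\theta-f_0\|\le CR,\qquad\|Pf_\theta-\psi\|\le\frac{CR}{\sqrt k},\qquad|\langle f_\theta-f_0,\psi\rangle|\le\frac{CR\sqrt{\log k}}{k^{(d+4)/2}}. \tag{10}$$
Since $\mathbf E\|f_0\|^2=1$ and $R\to\infty$, we may also assume $\|F\|\le CR$.

**The queries.** Let $\widehat F=N^{-1}\sum_iF(X_i)P(X_i,\cdot)$, so that $V_j=\langle\widehat F,\varphi_{w_j}\rangle$. Given $\theta_0$,
$$\mathbf E\|\widehat F-PF\|^2\le\frac{\operatorname{rank}(P)\,\|F\|^2}N\le Ck^{-4}.$$
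Hence $\|\widehat F-Pf_\theta\|\le\varepsilon+k^{-7/4}$ with probability $1-o(1)$. If the constant $c$ in the theorem is small enough, (10) yields
$$\frac{\langle a,V\rangle}{\sqrt m}=\langle\widehat F,\psi\rangle\ge\|\psi\|^2-\frac{CR\sqrt{\log k}}{k^{(d+4)/2}}-(\varepsilon+k^{-7/4})\|\psi\|\ge c'k^{-3}.$$
Also $\|\widehat F\|\le CR/\sqrt k$ by (10). Thus (9) gives
$$\frac{|V|}{\sqrt m}=\langle\widehat F,S\widehat F\rangle^{1/2}\le CRk^{-(d+4)/2}\le\frac{Ck^{-3}}{\sqrt{\log k}}.$$
The ratio $\langle a,V\rangle/|V|$ is at least a constant times $\sqrt{\log k}$, so (3) holds for large $k$. ∎

## D Proof of Theorem 4.4

Put $\alpha=h^{d+1}$ and $q=g-f_0$. By (5), $\Theta_m+\alpha\succeq(\Theta+\alpha)/2$ with probability $1-o(1)$. On this event,
$$\begin{aligned}\min_v\big(\|Jv-q\|^2+\alpha|v|^2\big)&=\alpha\langle q,(\Theta_m+\alpha)^{-1}q\rangle\\&\le4\alpha\|g\|_{\mathcal H}^2+4\alpha\langle f_0,(\Theta+\alpha)^{-1}f_0\rangle.\end{aligned} \tag{11}$$
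The first term is at most $4h^3$.

For the second term let $A=\Theta(\Theta+\alpha)^{-1}$. By (2), $\|A\|_{\rm HS}\le Ch^{-d/2}$. Homogeneity of $\sigma$ gives $\mathbf E\|f_0\|^2=1=\operatorname{tr}\Sigma$. Therefore
$$\begin{aligned}\mathbf E\,\alpha\langle f_0,(\Theta+\alpha)^{-1}f_0\rangle&=\operatorname{tr}\big((I-A)\Sigma\big)+\mathbf E\operatorname{tr}\big(A(\Sigma-\Sigma_m)\big)\\&\le C\sum_{l\le1/h}\alpha(1+l)^{d-3}+C\sum_{l>1/h}l^{-4}+Ch^{-d/2}\sqrt{\frac{\log m}m}\ \le\ Ch^3,\end{aligned}$$
by (2) and Proposition 3.2.

By Markov's inequality, (11) is at most $Ch^3$ with probability at least $0.9-o(1)$. The minimizer then satisfies $|v|\le Ch^{-(d-2)/2}$ and $\|f_0+Jv-g\|\le Ch^{3/2}$. The second part of (5) finishes the proof. ∎

## E Proof of Theorem 4.5

All events in this appendix have probability $1-o(1)$ as $m\to\infty$. In particular we assume $\sum_j|w_j|^2\le Cm$.

### E.1 Approximate erasure

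We rotate the neurons so that the network agrees with $g$ in all degrees up to $k$. We then bound the higher degrees.

First add to every $a_j$ the number
$$t=\frac{\sqrt m\int\rho\,d\mu-\sum_ja_j|w_j|}{\sum_j|w_j|}.$$
By Chebyshev's inequality, $|t|\le\sqrt{\log m/m}$. Put $q_j=(a_j+t)|w_j|$. For directions $u'=(u_j')$ and a polynomial $p$ of degree at most $k$, define
$$\mathcal D_{u'}(p)=\sum_jq_jp(u_j')-\sqrt m\int p\rho\,d\mu,\qquad\mathcal N(u')=\sup_{\|\nabla p\|_1\le1}|\mathcal D_{u'}(p)|.$$
By the choice of $t$, the functional $\mathcal D_{u'}$ vanishes on constants. So $\mathcal N(u')$ is its norm in the dual of a finite-dimensional normed space.

**Step 1: the initial discrepancy.** Let $(Y_i)$ be an orthonormal basis of harmonics of degrees $l_i\in[1,k]$. Define the vector-valued polynomial $G_x=\sum_i\lambda_{l_i}^{-1}\nabla Y_i(x)\,Y_i$. Integration by parts gives
$$\mathcal D_u(p)=\int\langle\nabla p(x),\mathcal D_u(G_x)\rangle\,d\mu(x),$$
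so $\mathcal N(u)\le\sup_x|\mathcal D_u(G_x)|$. We have $\|G_x\|^2=\sum_{l=1}^kN_l/\lambda_l\le Ck^{d-2}$. By Lemmas F.1(ii) and F.2(i),
$$\sum_j|w_j|^2|G_x(u_j)|^2\le Cmk^{d-2}.$$
Given $W^1$, the term $\sum_ja_j|w_j|G_x(u_j)$ is a Gaussian polynomial in $x$ of degree at most $k+1$, and we bound it by Lemma F.1(iii). We bound the terms containing $t$ and $\rho$ by Cauchy–Schwarz. This gives
$$\mathcal N(u)\le C\sqrt{m\log m}\;k^{(d-2)/2}. \tag{12}$$

**Step 2: a sampling inequality.** Let $\operatorname{osc}(x)$ be the supremum of $|\nabla p(x')-\nabla p(x)|$ over $x'\in B(x,2\eta/k)$. By Lemma F.1(i), we can fix $\eta\in(0,1)$ such that $\|\operatorname{osc}\|_1\le\frac12\|\nabla p\|_1$ for every $p$ of degree at most $k$.

Let $I=\{j:|a_j|\ge2,\ |w_j|\ge1\}$, so that $|q_j|\ge1$ on $I$. Suppose $\max_j\operatorname{dist}(u_j',u_j)\le\eta/k$. By Lemma F.2(iii), for every $x$,
$$\sum_{j\in I,\ u_j\in B(x,\eta/k)}|\nabla p(u_j')|\ge cmk^{-d}\big(|\nabla p(x)|-\operatorname{osc}(x)\big).$$
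Integrating over $x$ gives a constant $c_1>0$ with
$$\sum_j|q_j||\nabla p(u_j')|\ge c_1m\|\nabla p\|_1. \tag{13}$$

**Step 3: exact cancellation of the low degrees.** Let $u'$ minimize
$$\mathcal N(u')+\frac{c_1m}2\max_j\operatorname{dist}(u_j',u_j)$$
over the compact set $(\mathbb S^d)^m$. Comparison with $u$ and (12) show that, for large $m$,
$$r:=\max_j\operatorname{dist}(u_j',u_j)\le C\sqrt{\frac{\log m}m}\;k^{(d-2)/2}\le\frac\eta k.$$
Thus (13) holds at $u'$.

The derivative of $\mathcal D_{u'}$ along tangent vectors $(e_j)$ is the functional $p\mapsto\sum_jq_j\langle e_j,\nabla p(u_j')\rangle$. Under the constraint $\max_j|e_j|\le1$, these derivatives form a compact convex set whose support function is the left side of (13). This set therefore contains the dual ball of radius $c_1m$.

If $\mathcal N(u')>0$, choose $(e_j)$ with derivative $-c_1m\,\mathcal D_{u'}/\mathcal N(u')$. In this direction $\mathcal N$ decreases at rate $c_1m$, while the penalty increases at rate at most $c_1m/2$. This contradicts minimality, so $\mathcal D_{u'}=0$.

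Let $\theta$ have weights $a_j+t$ and $|w_j|u_j'$. Then
$$|\theta-\theta_0|^2\le mt^2+Cmr^2\le Ck^{d-2}\log m.$$
By (1), $f_\theta-g$ has no component of degree at most $k$.

**Step 4: the high degrees.** Let $\Pi$ be the projection onto degrees above $k$. By (1), $\|\Pi\sigma(\langle u,\cdot\rangle)\|\le Ck^{-3/2}$ for unit $u$. Hence $\|\Pi g\|\le Ck^{-3/2}$ and $\mathbf E\|\Pi f_0\|^2\le Ck^{-3}$. The shift by $t$ changes $\Pi f_0$ by at most $C|t|\sqrt m\,k^{-3/2}$. With probability $1-o(1)$, all three contributions are at most $Ck^{-3/2}\sqrt{\log m}$.

It remains to bound the change caused by the rotation. Let $u_j(s)$, $0\le s\le1$, be the geodesic from $u_j$ to $u_j'$. Let $\chi$ have unit norm and degrees in $(K,2K]$, where $K\ge k$. The polynomial $Q(u)=\langle\sigma(\langle u,\cdot\rangle),\chi\rangle$ satisfies $\|\nabla Q\|^2\le CK^{-d-1}$.

By Lemma F.2(i)–(ii) and $r\le1/k$, the measure $\sum_jq_j^2\delta_{u_j(s)}$ gives mass at most $Cmk^{-d}$ to each ball of radius $1/k$. Cauchy–Schwarz and Lemma F.1(ii) then give
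$$\Big|\frac d{ds}\frac1{\sqrt m}\sum_jq_jQ(u_j(s))\Big|\le r\Big(\sum_jq_j^2|\nabla Q(u_j(s))|^2\Big)^{1/2}\le Cr\sqrt m\,k^{-d/2}K^{-1/2}.$$
Take the supremum over $\chi$ and sum over $K=k,2k,4k,\dots$. The rotation changes the high degrees by at most $Cr\sqrt m\,k^{-(d+1)/2}\le Ck^{-3/2}\sqrt{\log m}$. This proves (i). ∎

### E.2 Exact erasure

We gather the neurons at fixed directions, choosing the groups so that their coefficients almost cancel.

Let $s$ be a power of two such that $n=m/s^d\asymp\log^5m$. Divide each face of the cube $[-1,1]^{d+1}$ into a grid of $s^d$ cells, and project radially onto the sphere. Each cell $A$ has measure $\asymp s^{-d}$ and diameter at most $C/s$. Fix a point $v_A\in A$ and define
$$g_m=\sum_A\Big(\int_A\rho\,d\mu\Big)\sigma(\langle v_A,\cdot\rangle).$$
Then $\|g_m-g\|_\infty\le C/s$.

Call $q_j=a_j|w_j|$ the charge of neuron $j$. The charges are independent, symmetric and subexponential, and they are independent of the directions. Write $q(E)=\sum_{u_j\in E}q_j$.

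**Step 1: a flow that equalizes the charges.** By Bernstein's inequality and a union bound, every dyadic block $E$ of $\ell^d$ cells in a face satisfies
$$|q(E)|\le C\sqrt{n\ell^d}\,\log m. \tag{14}$$
For $\ell=1,2,4,\dots,s/2$, we pass from the averages over blocks of side $\ell$ to the averages over blocks of side $2\ell$. To do so, we average along the grid lines of each larger block, in each of the $d$ directions in turn.

Averaging a line of $2\ell$ numbers bounded by $M$ needs a flow of at most $4\ell M$ through each edge, and does not increase $M$. By (14) we may take $M=C\sqrt n\,\ell^{-d/2}\log m$. Each edge is used at most once for each $\ell$. Since $d\ge3$, the total flow through an edge is at most
$$C\sqrt n\log m\sum_\ell\ell^{1-d/2}\le C\log^{7/2}m. \tag{15}$$
After this flow every cell holds the average charge of its face, which is $O(n\log m/\sqrt m)$ by (14).

**Step 2: realizing the flow with whole neurons.** Every cell contains at least $cn$ neurons. Using only the directions, choose $d+1$ disjoint pools of $\lfloor c'n\rfloor$ neurons in each cell. Assign one pool to each grid edge that leaves the cell in a positive coordinate direction. The last pool stays in the cell. With probability $1-o(1)$, every such last pool contains a neuron with $|w_j|\ge1$.

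The density of a charge is bounded below on $[-1,1]$. Its law is therefore a mixture in which the uniform law on $[-1,1]$ has positive weight. By the Chernoff bound and Lemma F.3, with probability at least $1-2m^{-2}$, the subset sums of a group of $C\log m$ charges approximate every point of $[-\frac12,\frac12]$ within $m^{-2}$.

Each pool contains $\Gamma\asymp\log^4m$ disjoint groups, and there are at most $m$ groups in total. So the subset sums of every pool approximate every point of $[-\Gamma/2,\Gamma/2]$ within $1/m$. This statement is uniform in the target, so it does not matter that the flows depend on the charges. By (15), the interval contains all the flows for large $m$.

For each edge, choose a subset of its pool whose charge approximates the signed flow, and reassign that subset to the neighboring cell. The charge $q_A$ now assigned to each cell satisfies $|q_A|\le Cn\log m/\sqrt m$.

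**Step 3: moving the weights.** Rotate each $w_j$ to the direction $v_A$ of its assigned cell, keeping its length. The squared cost is at most
$$Cs^{-2}\sum_j|w_j|^2\le Cm^{1-2/d}(\log m)^{10/d}.$$
In each cell take a remaining neuron with $|w_j|\ge1$, and add $\big(\sqrt m\int_A\rho\,d\mu-q_A\big)/|w_j|$ to its output weight. The squared cost of these corrections is at most
$$Cs^d\,\frac{n^2\log^2m}m\le C\log^7m.$$
The resulting network equals $g_m$ identically. Since $5/d<2$, its distance from $\theta_0$ is at most $m^{1/2-1/d}\log^2m$ for large $m$. This proves (ii). ∎

## F Technical Lemmas

**Lemma F.1 (Spherical polynomials).** Let $Q$ be a polynomial on $\mathbb S^d$ of degree at most $K\ge1$, with values in $\mathbb R$ or $\mathbb R^{d+1}$.

(i) For $0<\eta\le1$ and $p\in\{1,\infty\}$, the function $x\mapsto\sup_{x'\in B(x,\eta/K)}|Q(x')-Q(x)|$ has $L^p$ norm at most $C\eta\|Q\|_p$.

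(ii) Every finite measure $\nu$ satisfies $\int|Q|^2d\nu\le CK^d\sup_x\nu(B(x,1/K))\,\|Q\|^2$.

(iii) Suppose $Q$ is centered Gaussian with $\sup_x\mathbf E|Q(x)|^2\le s^2$, and let $M\ge\max(K,2)$. Then $\|Q\|_\infty\le Cs\sqrt{\log M}$ with probability at least $1-1/M$.

*Proof.* By [14, Section 2.6], there is a kernel $\Lambda_K$ that reproduces polynomials of degree at most $K$ and satisfies
$$|\Lambda_K(x,x')|+K^{-1}|\nabla_x\Lambda_K(x,x')|\le CK^d\big(1+K\operatorname{dist}(x,x')\big)^{-d-1}.$$
The right side has bounded integral in either variable. It changes by at most a constant factor when $x$ moves by $1/K$. The mean value theorem now gives (i).

Cauchy–Schwarz gives $|Q(x)|^2\le C\int|\Lambda_K(x,x')||Q(x')|^2d\mu(x')$. Integrate in $x$ against $\nu$, covering the sphere by balls of radius $1/K$ with bounded overlap. This gives (ii).

By (i), $\|Q\|_\infty$ is at most twice the maximum of $|Q|$ over a net of $CK^d$ points. A Gaussian union bound gives (iii). ∎

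**Lemma F.2 (Spread of the neurons).** Let $L=1$, fix $\eta\in(0,1)$, and suppose $1\le k^d\le m/\log^4m$. With probability $1-o(1)$, uniformly in $k$, the following hold for all $x\in\mathbb S^d$:

(i) $\sum_{u_j\in B(x,2/k)}|w_j|^2\le Cmk^{-d}$.

(ii) $\sum_{u_j\in B(x,2/k)}a_j^2|w_j|^2\le Cmk^{-d}$.

(iii) $\#\{j:u_j\in B(x,\eta/k),\ |a_j|\ge2,\ |w_j|\ge1\}\ge c_\eta mk^{-d}$.

*Proof.* After doubling the radii in (i) and (ii) and halving the radius in (iii), it suffices to treat a net of $C_\eta k^d$ centers. Each sum has mean of order $mk^{-d}\ge\log^4m$. With probability $1-o(1)$ all $|a_j|$ and $|w_j|$ are at most $C\sqrt{\log m}$, so the summands may be truncated at $C\log^2m$. The Chernoff bound gives failure probability $\exp(-c_\eta\log^2m)$ for each center, and a union bound finishes the proof. ∎

**Lemma F.3 (Random subset sums [19]).** There is an absolute constant $C$ with the following property. Let $\eta\in(0,1/2)$, and take at least $C\log(1/\eta)$ independent uniform variables on $[-1,1]$. With probability at least $1-\eta$, every point of $[-\frac12,\frac12]$ lies within $\eta$ of the sum of some subset of them.
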